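# On the Reach of Totality Proofs without Contexts in Twelf and M₂

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Nadathur translate Twelf's totality checks into proofs in the logic M₂ when neither contexts (regular worlds) nor lemmas are used. We establish two tight limits on what can be gained by admitting lemmas but not contexts. Case analysis in M₂ is assumed to use strict unifiers, such as those produced by pattern unification. First, for every $r\ge 2$ we give a meta-theorem about objects of atomic type in a second-order signature that is provable with one lemma of type order $r$. It has no proof of lower order without contexts, whatever auxiliary type families, lemmas and termination orderings are used. Second, we consider sets of closed terms over a one-sorted binding signature in which variables occur a bounded number of times. Such a set lies among the outputs of a single proof without contexts, run on first-order inputs, if and only if it has bounded treewidth.

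## 1 Introduction

The logical framework LF [1] represents a deductive system by a signature, and the system's binders by λ-abstractions. Many meta-theorems then say that for all objects of certain types there exist objects of certain other types. Twelf establishes such a statement by checking that a logic program is total. The logic M₂ [12, 13] establishes it by an explicit derivation.

Wang and Nadathur [14] obtain the second kind of proof from the first, for programs that use neither contexts nor lemmas. They expect that lifting these restrictions will call for a richer logic. The smallest enrichment is to let an M₂ derivation assume formulas proved earlier. This paper asks how complicated those formulas must be, and how far they can take us.

We first show that *lemmas of every order are needed*. For each $r\ge2$ we exhibit a meta-theorem whose proofs without contexts have least type order exactly $r$, although it quantifies only over objects of atomic type. Thus the meta-theorems that Twelf proves with one lemma cannot all be certified in M₂, nor in M₂ with lemmas of bounded order, even if new type families may be added.

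We then allow all orders and identify the terms that can be constructed from first-order inputs. When variables occur boundedly often, as in linear λ-terms, the only obstruction is unbounded treewidth. Both results assume that M₂ uses strict unifiers, as explained in Section 2.

The need for complex lemmas in arithmetic follows from Gödel's theorem (see Hetzl and Wong [2]), and Masuoka and Tatsuta [8] show that cuts cannot be removed from cyclic proofs. Order hierarchies for trees have been separated by pumping and rates of growth [7]. Our witnesses have quadratic size, and their difficulty lies entirely in the pattern of binding.

The work closest to ours is that of Joly [5]. He shows that the closed terms of a simple type are generated by finitely many combinators exactly when its normal terms can be written with boundedly many variables. In particular, the representations of all untyped λ-terms are not so generated. We treat sets of terms rather than whole types, allow pattern matching as well as application, and measure the order required. Kanazawa [6] simulates grammars whose rules are linear λ-terms by hyperedge replacement, which bounds treewidth when nothing is copied. Our bound allows arbitrary copying.

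We borrow several tools: λ-lifting [4], trees of Krivine machine runs [11], justification pointers [3], and the distinction between productive and unproductive uses of a term [10].

Section 2 describes the proofs under study, and Section 3 gives an invariant of the objects they compute. Section 4 proves the hierarchy and Section 5 the characterization by treewidth. Section 6 lists what remains open.

## 2 Totality Proofs without Contexts

### 2.1 Terms and Orders

We identify LF terms with their canonical forms. An atomic type has *order* 0, and $\Pi x{:}A.B$ has order $\max(\mathrm{ord}\,A+1,\mathrm{ord}\,B)$. The order of a variable or term is that of its type. A closed object is *first-order* if it contains no λ.

An occurrence of a free variable is *strict* if its arguments are distinct bound variables and it does not lie inside an argument of a free variable.

### 2.2 Developments

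Formulas of M₂ have the form $\forall\Gamma_1.\exists\Gamma_2.\top$, where the $\Gamma_i$ are LF contexts. The rules are as follows [14, Section 4].

- The rules ∀R and ∃L introduce variables, and ∀L and ∃R instantiate quantifiers by substitutions.
- The rule *recur* assumes the goal as an induction hypothesis, under a proviso ensuring termination.
- The rule *case* analyzes a variable $x$ of atomic type $A_x$. It has one premise for each constant $c:\Pi\Gamma_c.A_c$ for which $(A_x=A_c,\ x=c\,\Gamma_c)$ is unifiable. That premise is obtained by applying a most general unifier $\sigma$.

**Assumption.** The unifiers in *case* are *strict*: every variable in the context of the range of $\sigma$ has a strict occurrence in one of the terms of $\sigma$.

Pattern unification [9], on which Twelf's splitting is based, yields strict unifiers, because a variable that survives it has at most lost some arguments. The rule as printed in [14] does not exclude other most general unifiers. We make no claim about derivations that use them.

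**Definition 1.** A *development* is one of the following.

1. A signature with a finite sequence of M₂ derivations of closed formulas, each of which may assume the formulas derived before it.
2. A signature with some moded type families that pass totality checking, where every premise of a clause for these families is an atomic call to one of them. It proves $\forall\Gamma_1.\exists\Gamma_2.\top$ if one of the families has inputs $\Gamma_1$ and outputs $\Gamma_2$.

The *order* of a development is the largest order of an argument of an object constant, of a variable declared in a sequent, or of a variable quantified in a formula.

Developments therefore have lemmas but no contexts. The variables of a clause count towards the order, since they are arguments of the constant naming the clause.

### 2.3 Executing a Development

A development computes witnesses from closed inputs. We call these witnesses its *outputs*.

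**Lemma 2.** For every development of order $\rho$ there is a finite set $\mathcal M$ of terms, whose types and free variables have order at most $\rho$, with the following property. For every formula proved and every closed input, an output exists, and every output is obtained from the input by finitely many steps of two kinds.

- *Instantiation:* from the objects of a closed substitution $\theta$, obtain $M[\theta]$, where $M\in\mathcal M$.
- *Matching:* from $M[\theta]$, obtain $\theta(Z)$, where $M\in\mathcal M$, $\theta$ is closed, and $Z$ occurs strictly in $M$.

*Proof.* In the Twelf case, let $\mathcal M$ consist of the arguments of the heads and premises of the clauses. By mode consistency, each variable receives its value through a strict occurrence in an input of the head or an output of a premise. The inputs of premises and the outputs of the head are then formed by instantiation. Totality ensures success.

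In the M₂ case, let $\mathcal M$ consist of the terms in the substitutions of ∀L, ∃R and *case*. Evaluate the proof term while maintaining a closed substitution $\theta$ for the variables of the current sequent. The rules ∀R and ∃L bind objects already obtained, while ∀L and ∃R instantiate.

At *case*, $\theta(x)$ has the form $c\,\vec N$. This gives a unifier for the problem belonging to $c$, which factors through $\sigma$. Since $\sigma$ is strict, the values of the new variables are obtained by matching against the values of the old ones. The proviso on *recur* makes evaluation terminate [12]. ∎

This lemma is all that our lower bounds use about execution. They are therefore independent of how coverage and termination are checked.

## 3 An Invariant of the Computed Objects

We erase dependencies by sending every atomic type to a single simple type $o$. Erasure preserves typing, orders and βη-equality. We also add a constant $\star:o$.

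Fix a finite set $\mathcal T$ of simple types that contains $o$ and the argument types of its members. Fix also $w\ge2$ bounding the arity of every type that occurs within $\mathcal T$ or within the type of a constant.

**Definition 3.** Expressions and combinators are defined simultaneously.

- An *expression* is a well-typed term $h\,P_1\cdots P_m$ in which the $P_i$ are expressions. The head $h$ is a variable with type in $\mathcal T$, a combinator, or a constant that receives all its arguments.
- A *combinator* is a closed term $\lambda x_1\ldots x_p.B$, where $1\le p\le w$, the $x_i$ have types in $\mathcal T$, and $B$ is an expression of type $o$.

A closed LF object is *admissible* if its erasure is βη-equal to a closed expression.

The size of a combinator is not bounded. Expressions are closed under substitution, and hence under the *head step* $(\lambda\vec x.B)\,\vec Q\to B[\vec Q/\vec x]$. Below, an abstraction over no variables is read as its body.

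**Lemma 4.** For every development of order $\rho\ge1$ there are $\mathcal T$ and $w$ such that all types in $\mathcal T$ have order less than $\rho$, and all outputs on first-order inputs are admissible.

*Proof.* Every head in a term of $\mathcal M$ takes arguments of order at most $\rho$, so the λ-bound variables of these terms have order less than $\rho$. Let $\mathcal T$ be generated by their types. Enlarge $w$ to bound the number of λs in each term of $\mathcal M$. First-order objects are expressions, so it remains to treat the two operations.

*Instantiation.* Working from the leaves of $M$ upwards, replace each subterm $\lambda\vec x.B$ by $(\lambda\vec z\,\vec x.B)\,\vec z$, where $\vec z$ lists the bound variables in scope. Replace each free variable $Z$ by a closed expression for $\theta(Z)$. The result is a closed expression equal to $M[\theta]$.

*Matching.* Follow the path in $M$ to the strict occurrence of $Z$. We claim that, for each subterm $N$ on this path, $N[\theta]$ equals an expression $P$ whose free variables are bound variables in scope at $N$. This holds at the root.

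Suppose it holds for $N=\lambda\vec x.\,h\,N_1\cdots N_m$ above the occurrence. Then $h$ is a constant or a bound variable. By normalization and confluence, head steps take $P\,\vec x$ to an expression $h\,P_1\cdots P_m$ with $P_i$ equal to $N_i[\theta]$. This proves the claim.

At the end of the path we obtain an expression $B$ equal to $\theta(Z)\,\vec u$, for distinct bound variables $\vec u$. Replace every other free variable of $B$ by a term $\lambda\vec x.\star$, obtaining $B'$. Since $\theta(Z)$ is closed, $B'$ still equals $\theta(Z)\,\vec u$. Hence $\lambda\vec u.B'$ is a closed expression equal to $\theta(Z)$. ∎

## 4 Lemmas of Every Order

### 4.1 The Meta-Theorems

Fix $r\ge2$ and put $k=\lceil r/2\rceil$. The signature $\Sigma_r$ describes derivations that assume a $k\times n$ array of hypotheses row by row and then use it column by column.

It declares $\mathsf{nat}$ with constructors $\mathsf z$ and $\mathsf s$, families $\mathsf{hyp}_j:\mathsf{nat}\to\mathsf{type}$ for $1\le j\le k$, and families $\mathsf{row}_j:\mathsf{nat}\to\mathsf{nat}\to\mathsf{type}$ for $1\le j\le k+1$. Leaving index arguments implicit, it has the constants

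$$
\begin{aligned}
\mathsf{bind}_j&:(\mathsf{hyp}_j\,N\to\mathsf{row}_j\,N\,M)\to\mathsf{row}_j\,(\mathsf s\,N)\,M &&(j\le k)\\
\mathsf{next}_j&:\mathsf{row}_{j+1}\,M\,M\to\mathsf{row}_j\,\mathsf z\,M &&(j<k).
\end{aligned}
$$

For even $r$ it also has

$$
\begin{aligned}
\mathsf{next}_k&:\mathsf{row}_{k+1}\,M\,M\to\mathsf{row}_k\,\mathsf z\,M\\
\mathsf{use}&:\mathsf{hyp}_1N\to\cdots\to\mathsf{hyp}_kN\to\mathsf{row}_{k+1}\,N\,M\to\mathsf{row}_{k+1}\,(\mathsf s\,N)\,M\\
\mathsf{done}&:\mathsf{row}_{k+1}\,\mathsf z\,M.
\end{aligned}
$$

For odd $r$ it has instead

$$
\begin{aligned}
\mathsf{next}_k&:\mathsf{row}_{k+1}\,\mathsf z\,M\to\mathsf{row}_k\,\mathsf z\,M\\
\mathsf{use}&:\mathsf{hyp}_1N\to\cdots\to\mathsf{hyp}_kN\to\mathsf{row}_{k+1}\,(\mathsf s\,N)\,M\to\mathsf{row}_{k+1}\,N\,M\\
\mathsf{done}&:\mathsf{row}_{k+1}\,M\,M.
\end{aligned}
$$

The meta-theorem is

$$\Phi_r\;=\;\forall N{:}\mathsf{nat}.\ \exists D{:}\mathsf{row}_1\,N\,N.\ \top .$$

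An extension of $\Sigma_r$ is *conservative* if it adds no constructors to the families of $\Sigma_r$. In such an extension the $\mathsf{hyp}_j$ are inhabited only by variables, so $\mathsf{row}_1\,n\,n$ has exactly one closed inhabitant $t_n$.

This term binds $y_{1,1},\dots,y_{1,n}$, then $y_{2,1},\dots,y_{2,n}$, and so on, where $y_{j,i}:\mathsf{hyp}_j\,(n-i)$. It continues with one application of $\mathsf{use}\ y_{1,i}\cdots y_{k,i}$ for each *column* $i$. The columns are used in increasing order when $r$ is even, and in decreasing order when $r$ is odd.

### 4.2 A Proof with One Lemma

**Lemma 5.** $\Phi_r$ has developments of both kinds that have order $r$ and use one lemma.

*Proof.* With $M$ as a parameter, we define types $A_j(N)$ and terms

- $Z_j:A_j(\mathsf z)$;
- $S_j[F]:A_j(\mathsf s\,N)$, for $F:A_j(N)$ and variables $y_i:\mathsf{hyp}_i\,N$ with $i<j$;
- $R_j[F]:\mathsf{row}_j\,M\,M$, for $F:A_j(M)$.

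For even $r$, begin with

$$A_{k+1}(N)=\mathsf{row}_{k+1}\,N\,M,\quad Z_{k+1}=\mathsf{done},\quad S_{k+1}[F]=\mathsf{use}\ y_1\cdots y_k\,F,\quad R_{k+1}[F]=F.$$

For odd $r$, begin with

$$
\begin{gathered}
A_k(N)=\mathsf{row}_{k+1}\,N\,M\to\mathsf{row}_k\,N\,M,\qquad Z_k=\lambda d.\,\mathsf{next}_k\,d,\\
S_k[F]=\lambda d.\,\mathsf{bind}_k\,(\lambda y_k.\,F\,(\mathsf{use}\ y_1\cdots y_k\,d)),\qquad R_k[F]=F\ \mathsf{done}.
\end{gathered}
$$

For all smaller $j$, put

$$
\begin{aligned}
A_j(N)&=(A_{j+1}(N)\to\mathsf{row}_j\,\mathsf z\,M)\to\mathsf{row}_j\,N\,M,\\
Z_j&=\lambda\kappa.\,\kappa\,Z_{j+1},\\
S_j[F]&=\lambda\kappa.\,\mathsf{bind}_j\,(\lambda y_j.\,F\,(\lambda G.\,\kappa\,S_{j+1}[G])),\\
R_j[F]&=F\,(\lambda G.\,\mathsf{next}_j\,R_{j+1}[G]).
\end{aligned}
$$

The stated typings follow by downward induction on $j$, and $A_1(N)$ has order $r$.

The lemma is $\forall N,M.\,\exists F{:}A_1(N).\top$. In M₂ it is proved by recursion and case analysis on $N$, with witnesses $Z_1$ and $S_1[F]$. Taking $M=N$ and the witness $R_1[F]$ then proves $\Phi_r$. The corresponding Twelf clauses are

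$$\mathsf{lem}\ \mathsf z\ M\ Z_1,\qquad \mathsf{lem}\ (\mathsf s\,N)\ M\ S_1[F]\leftarrow\mathsf{lem}\ N\ M\ F,\qquad \mathsf{thm}\ N\ R_1[F]\leftarrow\mathsf{lem}\ N\ N\ F,$$

with the last argument as output. The recursion is structural, one split on $N$ gives input coverage, and each premise has a fresh variable as its output. ∎

The formula that [14] attaches to a total family also asserts the existence of a derivation in that family. For $\mathsf{thm}$ this would place the lemma inside the statement. We study $\Phi_r$ itself, which mentions only the object system.

### 4.3 Following Variables through a Reduction

The idea of the lower bound is that two large groups of columns must be visited alternately. Whenever the subterm holding one group is opened, the other group has to be among its arguments, and this costs one order.

Let $C_0$ be a closed expression with normal form $t_n$. We ignore index arguments, whose normal forms are numerals. *Step* $u$ produces $C_{u+1}$ from $C_u$. It is a head step if one is possible, and otherwise it is one of

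$$\mathsf{bind}_j\,Q\to Q\,y_{j,i},\qquad\mathsf{next}_j\,Q\to Q,\qquad\mathsf{use}\ P_1\cdots P_k\,Q\to Q.$$

Here $y_{j,i}$ is the variable bound at the corresponding place in $t_n$, now regarded as a fresh *name*. The sequence ends at $\mathsf{done}$. The *events* of column $i$ are the steps that introduce its names and the step that passes its $\mathsf{use}$.

A column $i$ is *pending* after its first event and until its last event is taken. While it is pending, $y_{1,i}$ occurs exactly once in the normal form of $C_u$. If the occurrences of $y_{1,i}$ in $C_u$ are renamed apart, exactly one of them therefore survives normalization. We call that occurrence the *token* of $i$. The token in $C_{u+1}$ is a copy of the token in $C_u$.

Interpret terms in the full set-theoretic model over $\{0,1,2\}$, with

$$\mathsf{bind}_j\,f=f(0),\qquad\mathsf{next}_j\,x=x,\qquad\mathsf{done}=0.$$

Let $\mathsf{use}\ x_1\cdots x_k\,x$ be 1 if $x=1$, or if $x_1=1$ and no $x_j$ is 2. Let it be 0 otherwise. Other constants are interpreted arbitrarily.

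The *profile* of column $i$ in an expression $E$ is the value of $E$ when $y_{1,i}$ is 1 and all other names are 0. Let $K$ bound the number of values of each type in $\mathcal T$.

**Lemma 6.** Suppose that an occurrence of $E$ in $C_u$ contains the tokens of a set $I$ of at least two columns, all with the same profile in $E$. Then there is $u'\ge u$ such that:

1. none of the steps $u,\dots,u'-1$ is an event of a column in $I$;
2. in each of $C_u,\dots,C_{u'}$, one copy of this occurrence contains all the tokens of $I$;
3. $C_{u'}=E\,Q_1\cdots Q_p$, with that copy at the head.

*Proof.* Consider any occurrence of $E$ at a time when all of $I$ is pending. To *mark* $i$, give the value 1 to $y_{1,i}$ inside this occurrence, and 0 to all other occurrences of names. The whole expression has the value of its normal form. This value is 1 exactly when the token of $i$ lies in the occurrence. It also depends on $i$ only through the profile. Hence an occurrence of $E$ contains all the tokens of $I$ or none of them.

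Suppose that the copy of $E$ holding the tokens is not at the head. It then lies within a single argument. Let $i,i'\in I$ be distinct. We show that the next step is not an event of $i$.

If the step passed the $\mathsf{use}$ of $i$, the token of $i$ would lie in the first argument and that of $i'$ in the last. This is impossible.

If the step introduced $y_{j,i}$, necessarily with $j\ge2$, the result would be $Q\,y_{j,i}$ with our copy of $E$ inside $Q$. Give the new name the value 2, which does not affect $E$. Marking $i$ now yields 0, whereas marking $i'$ yields 1. This contradicts the equality of the profiles.

The step therefore copies $E$ intact and leaves all of $I$ pending. By the first paragraph, one copy again holds all the tokens. Every column is eventually used, so $E$ must reach the head. ∎

**Definition 7.** An *$m$-split* at time $u$ is a triple $(E,I,J)$. Here $E$ is an occurrence in $C_u$ of an expression with type in $\mathcal T$, and $I,J$ are sets of at least $m$ pending columns. The occurrence $E$ contains all the tokens of $I$ and none of the tokens of $J$.

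Put $e=\max(K,w)$, and let $(E,I,J)$ be an $em$-split with $m\ge2$. Choose $m$ columns $I'\subseteq I$ with a common profile, and apply Lemma 6 to them.

If $J$ is still pending at time $u'$, its tokens lie in $Q_1,\dots,Q_p$, because a token in a copy of $E$ would trace back into $E$. Some $Q_l$ then holds the tokens of $m$ columns $J'\subseteq J$. Thus $(Q_l,J',I')$ is an $m$-split at time $u'$, and **$Q_l$ has smaller order than $E$**. We call this passage an *exchange*.

### 4.4 Optimality of the Lemma

**Lemma 8.** If $t_n$ is admissible for every $n$, then $\mathcal T$ contains a type of order at least $r-1$.

*Proof.* Put $m_0=4e^r$, $h=(w^2+1)m_0$ and $n=2h$. Let $u_0$ and $u_1$ be the times just after $y_{1,h}$ and $y_{1,n}$ are introduced.

*A first split.* The expression $C_{u_0}$ has $h$ tokens. Descend from its root, always into an argument with the most tokens. The last expression on this path with at least $m_0$ tokens has fewer than $wm_0$, and its parent has fewer than $w^2m_0$. If the parent is headed by a constant, it has type $o$. Otherwise its arguments have types in $\mathcal T$. One of the two therefore gives an $m_0$-split at time $u_0$.

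By comparing the medians of its two sets and keeping half of each, we obtain a $2e^r$-split $(E,I,J)$ in which one set entirely precedes the other.

*Putting the earlier columns inside.* We next obtain a $2e^{r-1}$-split, at a time no later than $u_1$, whose inside columns precede its outside columns. If $I$ precedes $J$, we have one already. Otherwise choose $I'$ and $u'$ as for an exchange.

- If $u'<u_1$, perform the exchange.
- If $u'\ge u_1$, a copy of $E$ holds the tokens of $I'$ at time $u_1$. It contains no name introduced after $u_0$, so we take $h+1,\dots,n$ as the outside columns.

*Alternation.* Call the resulting inside and outside sets $I$ and $J$. From time $u_1$ on, the following blocks of events occur in this order:

$$\text{row 2 of }I,\quad\text{row 2 of }J,\quad\dots,\quad\text{row }k\text{ of }I,\quad\text{row }k\text{ of }J.$$

If $r$ is even, append the block of the $\mathsf{use}$ steps of $I$, which precede those of $J$. For either parity we have $r-1$ blocks $B_1,\dots,B_{r-1}$, belonging alternately to $I$ and $J$.

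Suppose the current split is at a time no later than the first step of $B_p$, and its inside columns belong to the set that owns $B_p$. Each of these columns has an event in $B_p$. By Lemma 6(1), the time $u'$ for an exchange is no later than the last step of $B_p$. The outside columns are still pending then, so the exchange can be performed. The new split satisfies the same supposition for $B_{p+1}$.

We can thus perform $r-1$ exchanges. Each lowers the order, so the expression we started from has order at least $r-1$. ∎

**Theorem 9.** Let $r\ge2$, and let M₂ use strict unifiers. Then $\Phi_r$ is provable without contexts, in Twelf and in M₂, by a development of order $r$ with one lemma. No development of smaller order over any conservative extension of $\Sigma_r$ proves it. In particular, $\Phi_r$ has no M₂ proof over $\Sigma_r$ without lemmas.

*Proof.* The upper bound is Lemma 5. A development of order less than $r$ proving $\Phi_r$ would output every $t_n$. By Lemma 4 these terms would be admissible for a set $\mathcal T$ of types of order at most $r-2$, contradicting Lemma 8.

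For the last claim, a proof of $\Phi_r$ over $\Sigma_r$ without lemmas would have order 1. Indeed, the quantified variables have order 0, and any other variable is introduced by *case*. Inductively, it occurs strictly in a term of order at most 1. The bound variables on the path to that occurrence have order 0, so the new variable has order at most 1. ∎

## 5 The Terms That Can Be Constructed

We now remove the bound on the order. A *binding signature* has a single type $\mathsf{tm}$ and constants whose arguments have order at most 1. The usual encoding of the untyped λ-calculus by $\mathsf{app}$ and $\mathsf{abs}$ is an example.

The *graph* of a closed term of type $\mathsf{tm}$ is its syntax tree, whose nodes are occurrences of constants and variables, together with an edge from each variable occurrence to the constant that binds it. The term is *$d$-bounded* if each bound variable occurs at most $d$ times.

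### 5.1 The Tree of Calls

Let $t$ be $d$-bounded and equal to a closed expression. Fully η-expand that expression. Every argument and every combinator now has the form $\lambda\vec x.\,h\,N_1\cdots N_m$, with $m\le w$ and at most $w$ free variables. The head $h$ is a variable, a constant or a combinator. The types involved belong to a finite set independent of $t$. Let $q$ bound their orders.

A *closure* is either a name or such a term paired with an environment assigning closures to its free variables. Closures created at different moments are regarded as distinct. A *call* $v$ applies a closure $\mathrm{cl}(v)$ to a full list of argument closures.

We arrange calls in a tree whose root calls the whole expression. A call of a name is a leaf. A call of $\lambda\vec x.\,h\,N_1\cdots N_m$ extends the environment by binding $\vec x$ to its arguments, and *creates* closures $c_1,\dots,c_m$ for the $N_i$. Its children are as follows.

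- If $h$ is a variable, one child applies the value of $h$ to $\vec c$.
- If $h$ is a combinator, one child applies a newly created closure for $h$ to $\vec c$.
- If $h$ is a constant, there are $m$ children. The $i$th applies $c_i$ to newly created names.

This is the Krivine machine computing the normal form $t$, so the tree is finite. Write $\mathrm{cr}(v)$ for the ancestor of $v$ that created $\mathrm{cl}(v)$. Let $H$ be the tree with an added edge from every call $v$ of a name to $\mathrm{cr}(v)$. Contracting calls of the first two kinds into their children turns $H$ into the graph of $t$. It therefore suffices to bound the treewidth of $H$.

Unfold the environments in a call into trees with names at their leaves. Each occurrence of a name in a child is either fresh or a copy of one occurrence in its parent. Let $L(v)$ be the set of calls of names, at or below $v$, that trace back to an occurrence inside $\mathrm{cl}(v)$ rather than inside the arguments of $v$. Call $v$ *productive* if $L(v)\ne\emptyset$.

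**Lemma 10.** There is a number $D$, independent of $t$, such that every closure has at most $D$ productive calls.

*Proof.* Distinct calls $v,v'$ of a closure $c$ have disjoint sets $L(v)$ and $L(v')$. This is clear unless one, say $v$, is an ancestor of the other. In that case the occurrence of $c$ called at $v'$ traces back to an occurrence of $c$ at $v$. The occurrence called at $v$ is consumed, and $c$ does not contain itself. So the traced occurrence lies in the arguments of $v$, which gives disjointness.

Now use the model over $\{0,1\}$ in which a constant of the binding signature returns the disjunction of its arguments, each applied to zeros. Give a name $y$ the value 1 inside $\mathrm{cl}(v)$, and give all other occurrences of names the value 0. The call then has value 1 exactly when $L(v)$ contains a call of $y$.

For fixed $c$, the set of names in $L(v)$ thus depends only on the values that the arguments have when all names are 0. There are at most $K'$ such tuples of values, with $K'$ independent of $t$. The sets $L(v)$ are disjoint and each name is called at most $d$ times, so each tuple accounts for at most $d$ productive calls. Take $D=dK'$. ∎

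### 5.2 Bounding the Treewidth

**Lemma 11.** For a fixed signature and fixed $\mathcal T$, $w$ and $d$, the graphs of the admissible $d$-bounded terms have bounded treewidth.

*Proof.* Define a second tree $U$ on the calls. The $U$-parent of a productive call $v$ is $\mathrm{cr}(v)$, and every other call keeps its parent. Calls of names are productive, so the added edges of $H$ are edges of $U$. A call creates at most $w$ argument closures and $w^2$ names, and calls of combinators are unproductive. Each call therefore has at most $\delta=w+(w+w^2)D$ children in $U$.

Fix a call $s$, and let $S$ be its subtree in $U$. Say that $v$ *crosses* if exactly one of $v$ and its original parent lies in $S$. We bound the number of crossing calls.

Let $v\ne s$ cross, and let $u_0$ be its original parent. The $U$-parent of $v$ is on the same side of $S$ as $v$, so it is not $u_0$. Hence $v$ is productive and calls the value of a variable $x$.

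Put $u_{i+1}=\mathrm{cr}(u_i)$ until the call $u_p$ that binds $x$ is reached. Then $\mathrm{cl}(v)$ is an argument of $u_p$, and so $\mathrm{cr}(v)$ is the original parent of $u_p$. For $i<p$, the closure called at $v$ is a copy of the entry for $x$ in $\mathrm{cl}(u_i)$, so $L(v)\subseteq L(u_i)$. Thus $u_i$ is productive, and its $U$-parent is $u_{i+1}$. There are two cases.

1. The call $s$ is among $u_0,\dots,u_{p-1}$. Then $v$ is a productive call of an entry in the environment of $\mathrm{cl}(s)$. There are at most $wD$ such calls.
2. Otherwise $u_p$ is on the same side as $u_0$, while its original parent $\mathrm{cr}(v)$ is on the same side as $v$. So $u_p$ crosses. Moreover, $v$ is one of at most $wD$ productive calls of arguments of $u_p$, and $\mathrm{cl}(v)$ has smaller order than $\mathrm{cl}(u_p)$.

The crossing calls therefore form a forest with at most $1+wD$ roots, branching at most $wD$, and depth at most $q$. Their number is at most $\beta=(1+wD)^{q+1}$.

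Route each edge of $H$ along the path in $U$ between its ends. Each edge of $U$ carries at most $\beta+1$ routes. Let the bag at $s$ contain $s$ and the ends of all routes that meet $s$. These bags form a tree decomposition of $H$, and each has at most $1+2(\beta+1)(\delta+1)$ elements. ∎

### 5.3 Generating the Terms of Bounded Treewidth

**Lemma 12.** Fix a binding signature, $d$ and $\tau$. There are finitely many simply typed terms from which every closed $d$-bounded term of treewidth at most $\tau$ is obtained by repeated instantiation.

*Proof.* Let $t$ be such a term. An *atom* is an occurrence of a constant together with the variable occurrences it binds. A *part* is a union of atoms. Contracting the atoms gives a multigraph of treewidth at most $\tau$, whose degree has a bound $\Delta$ independent of $t$.

Take a rooted binary tree decomposition of this multigraph in which each atom is assigned to its own leaf, whose bag contains it. Each subtree determines a part. Every edge leaving that part has an end in the bag at the root of the subtree, so there are at most $b=(\tau+1)\Delta$ such edges. Hence $t$ is assembled from atoms by disjoint unions of two parts at a time, with at most $b$ edges leaving each part.

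*Representing a part.* Add a node $*$ above the root, outside every part. An *entry* of a part $S$ is a node in $S$ whose parent is outside $S$. An *exit* is either $*$ or a node outside $S$ whose parent is in $S$. For an entry $v$, let $v^+$ list the topmost exits below it. For an exit $u$, let $u^+$ list the topmost entries below it.

Take a variable $\kappa_u$ for each exit, and write $\kappa_{v^+}$ for the list of variables indexed by $v^+$. Define

$$
\begin{aligned}
[v]&=y&&\text{if }v\in S\text{ is an occurrence of }y,\\
[v]&=\mathsf c\,(\lambda\vec y_1.[v_1])\cdots(\lambda\vec y_m.[v_m])&&\text{if }v\in S\text{ is a constant }\mathsf c\text{ with children }v_i\text{ and binders }\vec y_i,\\
[u]&=\kappa_u\,\langle v\rangle_{v\in u^+}&&\text{if }u\text{ is an exit},\\
\langle v\rangle&=\lambda\kappa_{v^+}.[v]&&\text{if }v\text{ is an entry}.
\end{aligned}
$$

The term $R_S=\lambda\kappa_*.[*]$ is closed. Its type is determined by the ordered tree of entries and exits, so only finitely many types arise. Atoms give finitely many terms $R_S$ up to renaming. For the part containing all of $t$ we have $t=R_S\,(\lambda x.x)$.

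*Joining two parts.* Let $S$ be the disjoint union of $S_1$ and $S_2$. We use a subscript $i$ for notions relative to $S_i$. For each entry $v$ of $S_i$, take a variable $f_v$ with the type of $\langle v\rangle_i$, and define

$$
\begin{aligned}
|v|&=f_v\,\big(\lambda f_{u_i^+}.|u|\big)_{u\in v_i^+}&&\text{for an entry }v\text{ of }S_i,\\
|u|&=\kappa_u\,\big(\lambda\kappa_{v^+}.|v|\big)_{v\in u^+}&&\text{for an exit }u\text{ of }S.
\end{aligned}
$$

This is well defined. An exit of $S_i$ is an entry of the other part or an exit of $S$, and an entry of $S$ is an entry of $S_1$ or of $S_2$.

We claim that substituting $\langle v\rangle_i$ for every free $f_v$ turns $|u|$ into a term β-equal to $[u]$. We argue by induction from the leaves. For an exit of $S$ the claim follows directly from the induction hypothesis.

For an entry $v$ of $S_i$, reduce $\langle v\rangle_i$ against its arguments. No variable is captured, because the variables of $t$ free in those arguments belong to the other part. The reduction produces the piece of $t$ from $v$ down to the exits $u\in v_i^+$. At each such exit it applies $\lambda f_{u_i^+}.|u|$ to the terms $\langle v'\rangle_i$ with $v'\in u_i^+$. By induction this gives $[u]$, so the whole term is $[v]$.

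It follows that

$$R_S=\lambda\kappa_*.\ R_{S_1}\,\big(\lambda f_{*_1^+}.\ R_{S_2}\,(\lambda f_{*_2^+}.\ |*|)\big).$$

With $R_{S_1}$ and $R_{S_2}$ regarded as variables, the right side has size bounded in terms of $b$. Only finitely many such terms arise. ∎

### 5.4 The Characterization

**Theorem 13.** Let $X$ be a nonempty set of closed $d$-bounded terms over a binding signature, and let M₂ use strict unifiers. The following are equivalent.

1. Some development, over any extension of the signature, has every member of $X$ among its outputs on first-order inputs.
2. The graphs of the members of $X$ have bounded treewidth.
3. Statement 1 holds for a single total family in the fragment of [14], which has neither contexts nor lemmas.

*Proof.* Statement 3 implies 1 trivially, and 1 implies 2 by Lemmas 4 and 11.

Assume 2. Take the terms given by Lemma 12, and let $A_1=\mathsf{tm},A_2,\dots,A_p$ be the types of these terms and of their free variables. Each $A_i$ has a closed inhabitant $\lambda\vec x.t_0$, where $t_0\in X$.

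Declare a type $\mathsf{code}$ with one constructor for each of the terms, taking one code for each free variable. Declare also

$$\mathsf{ev}:\mathsf{code}\to A_1\to\cdots\to A_p\to\mathsf{type},$$

with the code as its only input. The clause for a constructor calls $\mathsf{ev}$ on each immediate subcode, with distinct fresh variables for all outputs. In the output position of the appropriate type it returns the corresponding term, instantiated with the relevant results. In the other positions it returns the fixed closed inhabitants.

These clauses are mode consistent and structurally recursive. One split gives input coverage, and output coverage is immediate. By Lemma 12, every member of $X$ is an output. ∎

For example, consider the linear λ-terms that bind an $n\times n$ array of variables row by row and then apply them column by column:

$$\lambda y_{1,1}\,y_{1,2}\cdots y_{n,n}.\ (y_{1,1}\cdots y_{n,1})\cdots(y_{1,n}\cdots y_{n,n}).$$

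Contracting each row of binders and each column of applications exhibits a $K_{n,n}$ minor, so the treewidth is at least $n$. No development of any order produces all these terms from first-order inputs.

## 6 Conclusions and Future Work

Under the assumption of strict unifiers, we have found two limits on extending the translation of [14] without contexts. Its target logic must admit lemmas of every type order. Even with all of them, its proofs construct from first-order inputs only those families of $d$-bounded terms that have bounded treewidth. Every such family already lies in the range of a program from the original fragment.

Three questions remain. Theorem 13 concerns which terms can be produced, and does not say which specifications of them can be proved. We know the least order exactly for the families of Section 4, but have no combinatorial description of it for an arbitrary set of bounded treewidth. Finally, a most general unifier that is not strict may supply objects that matching cannot, so M₂ with such unifiers needs a separate analysis.

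## References

1. R. Harper, F. Honsell and G. Plotkin. A framework for defining logics. *Journal of the ACM*, 40(1), 1993.
2. S. Hetzl and T. L. Wong. Some observations on the logical foundations of inductive theorem proving. *Logical Methods in Computer Science*, corrected version, 2018. arXiv:1704.01930.
3. J. M. E. Hyland and C.-H. L. Ong. On full abstraction for PCF: I, II, and III. *Information and Computation*, 163(2), 2000.
4. T. Johnsson. Lambda lifting: transforming programs to recursive equations. In *FPCA*, 1985.
5. T. Joly. The finitely generated types of the λ-calculus. In *TLCA*, 2001.
6. M. Kanazawa. Second-order abstract categorial grammars as hyperedge replacement grammars. *Journal of Logic, Language and Information*, 19(2), 2010.
7. A. Kartzow and P. Parys. Strictness of the collapsible pushdown hierarchy. In *MFCS*, 2012.
8. Y. Masuoka and M. Tatsuta. Counterexample to cut-elimination in cyclic proof system for first-order logic with inductive definitions. arXiv:2106.11798, 2021.
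9. D. Miller. A logic programming language with lambda-abstraction, function variables, and simple unification. *Journal of Logic and Computation*, 1(4), 1991.
10. P. Parys. How many numbers can a lambda-term contain? In *FLOPS*, 2014.
11. S. Salvati and I. Walukiewicz. Krivine machines and higher-order schemes. In *ICALP*, 2011.
12. C. Schürmann. *Automating the Meta Theory of Deductive Systems*. PhD thesis, Carnegie Mellon University, CMU-CS-00-146, 2000.
13. C. Schürmann and F. Pfenning. Automated theorem proving in a simple meta-logic for LF. In *CADE*, 1998.
14. Y. Wang and G. Nadathur. Towards extracting explicit proofs from totality checking in Twelf. In *LFMTP*, 2013. arXiv:1307.1738.
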